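# ON A SUCCESSIVE TRANSFORMATION WITH IMMIGRATION AND THE RATE OF THE OPTIMUM GRADIENT METHOD UNDER GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction and summary.

We add a source term to Akaike's transformation of probability distributions [1] and find the limit of its iterates. From this limit we obtain the rate of the optimum gradient method (steepest descent with exact line search) in high dimension, when the gradient has a Gaussian relative error of any fixed size.

With exact gradients, the step lengths alternate between two limits which depend on the starting point, and so does the rate. Akaike bounded this rate and concluded that it is usually not far from Kantorovich's worst value $(\lambda_n-\lambda_1)/(\lambda_n+\lambda_1)$. With random errors the rate is given by a formula.

Let $f$ be a strongly convex $C^2$ function with bounded Hessian, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hessian at the minimum. Suppose each gradient receives an independent isotropic Gaussian error of relative size $\sigma$. There is a unique pair $\alpha<\lambda_1$, $\beta>\lambda_n$ with

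$$\frac{\beta-\alpha}{2}=\frac{\sigma^2}{n}\sum_{i=1}^n\frac{\beta\lambda_i}{\beta-\lambda_i}=\frac{\sigma^2}{n}\sum_{i=1}^n\frac{\alpha\lambda_i}{\lambda_i-\alpha}.$$

Our main result (Theorem 3) is that, almost surely and from every starting point, the step length and the convergence factor are

$$\frac{2}{\alpha+\beta}\qquad\text{and}\qquad\frac{\beta-\alpha}{\beta+\alpha},$$

up to deviations whose time average tends to zero as $n\to\infty$. The numbers $\lambda_n/\lambda_1$, $\sigma$ and $1/\sigma$ may be fixed or may grow like a small power of $n$. Anisotropic errors are also covered. There are three consequences.

* For a convergent sequence of spectra there is an explicit threshold $\sigma_c$. The limiting rate equals Kantorovich's value for $0<\sigma\le\sigma_c$ and is slower for $\sigma>\sigma_c$. For an ill-conditioned Marchenko–Pastur spectrum, $\sigma_c$ is close to $1/\sqrt2$.
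* On quadratics, no constant step length has a mean-square convergence factor twice as far from $1$ as the factor above.
* The formula gives the rate of line search with random directional derivatives, and of the mini-batch Polyak step for consistent Gaussian linear equations. Here the number of samples per step is comparable to $n$.

In § 3 we place an isotropic Gaussian error in the matrix–vector product instead. This case can be solved exactly for every $n\ge3$ and every error level. The direction of the computed residual is a reversible Markov chain, and its stationary density is an exponential of Akaike's variance. As the error level tends to zero, the rate of that residual tends to Kantorovich's value, whatever the start.

The error-free theory was extended to Hilbert space in [11], and T. Yu [14] showed that Akaike's bound is the essential infimum of the rate. Forsythe's conjecture on longer cycles is settled in [2]. For adversarial errors of relative size $\sigma<1$, de Klerk, Glineur and Taylor [4] found the worst case: the condition number is multiplied by $(1+\sigma)/(1-\sigma)$. Upper bounds for random directions and stochastic Polyak steps are given in [7], [9], [13].

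The closest high-dimensional work is that of Collins-Woodfin et al. [3], who treat idealized line search and Polyak steps with one sample per step. In that regime the Polyak step for noiseless equations is constant from the outset, so the feedback studied by Akaike does not arise. Related thresholds occur for constant steps in [10] and in a mean-field model of rescaled steps in [6].

Our source term, and the threshold it produces, resemble those of Kingman's selection–mutation model [5], where however the fitness is fixed. The completion of the square in Lemma 1 is related to monotonicity proofs for multiplicative algorithms such as [15].

The exponent in our error bound is very small, and we have not tried to improve it. We do not treat the Forsythe–Motzkin acceleration step.

## § 1. A successive transformation with immigration.

Fix real points $\lambda_1\le\dots\le\lambda_M$, positive weights $\eta_1,\dots,\eta_M$ with sum $|\eta|$, and a real number $c$. For a probability distribution $P=(P_\nu)$ on these points, with mean $m(P)$ and variance $V(P)$, put

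$$h(P)=m(P)+c,\qquad t(P)=\{V(P)+c^2+|\eta|\}^{1/2},$$

$$(TP)_\nu=\frac{(h(P)-\lambda_\nu)^2P_\nu+\eta_\nu}{t(P)^2}.$$

Then $TP$ is a probability distribution with positive entries. Setting $c=0$ and $\eta=0$ gives the transformation of [1].

The variance need not increase under $T$. We replace it by

$$\Phi(P)=Y(P)+\sum\eta_\nu\log\frac{P_\nu}{\eta_\nu},\qquad Y(P)=\min_h\Big\{\sum(h-\lambda_\nu)^2P_\nu-2ch\Big\}.$$

The minimum is attained at $h(P)$, so that

$$Y(P)=t(P)^2-|\eta|-2c\,h(P).\tag{1}$$

LEMMA 1. *Let $P$ have positive entries. Put $P'=TP$, $w_\nu=P_\nu/P'_\nu$, $p_\nu=h(P)-\lambda_\nu$ and $p'_\nu=h(P')-\lambda_\nu$. Then*

$$\Phi(P')-\Phi(P)=\sum(p'_\nu-p_\nu w_\nu)^2P'_\nu+\sum\eta_\nu(w_\nu-1-\log w_\nu).$$

*In particular $\Phi(TP)\ge\Phi(P)$, with equality only if $TP=P$.*

PROOF. We omit the index $\nu$ and use primes for quantities belonging to $P'$. From $\sum pP=c$, $p^2P=t^2P'-\eta$ and (1),

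$$\sum p'^2P'=Y'+2ch',$$

$$\sum p'pP=\sum p^2P+c(h'-h)=Y+ch+ch',$$

$$\sum p^2w^2P'=\sum(t^2P'-\eta)w=Y+2ch-\sum\eta(w-1).$$

Hence $\sum(p'-pw)^2P'=Y'-Y-\sum\eta(w-1)$. Combine this with $\Phi'-\Phi=Y'-Y-\sum\eta\log w$. ∎

On the convex domain $\Omega=\{(h,t):t>\max_\nu|h-\lambda_\nu|\}$ define

$$\Psi(h,t)=t^2-2ch-|\eta|-\sum\eta_\nu\log\{t^2-(h-\lambda_\nu)^2\}.$$

LEMMA 2. *We have $\Phi(P)\le\Psi(h,t)$ for all positive $P$ and all $(h,t)\in\Omega$. The second derivative of $\Psi$ in any unit direction is at least $|\eta|/(2t^2)$.*

PROOF. Put $p_\nu=h-\lambda_\nu$ and $x_\nu=(t^2-p_\nu^2)P_\nu/\eta_\nu$. The definition of $Y$ gives $Y(P)\le t^2-2ch-\sum\eta_\nu x_\nu$. Therefore

$$\Phi(P)-\Psi(h,t)\le\sum\eta_\nu(\log x_\nu-x_\nu+1)\le0.$$

The second derivative in the direction $(a,b)$ is

$$2b^2+\sum\eta_\nu\Big\{\frac{(b+a)^2}{(t+p_\nu)^2}+\frac{(b-a)^2}{(t-p_\nu)^2}\Big\},$$

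and $0<t\pm p_\nu<2t$. ∎

THEOREM 1. *There is exactly one pair $\alpha<\lambda_1$, $\beta>\lambda_M$ such that*

$$\sum\frac{\eta_\nu}{\beta-\lambda_\nu}+c=\frac{\beta-\alpha}2=\sum\frac{\eta_\nu}{\lambda_\nu-\alpha}-c.\tag{2}$$

*For every initial distribution $P$, the sequence $T^kP$ converges to*

$$P^*_\nu=\frac{\eta_\nu}{(\beta-\lambda_\nu)(\lambda_\nu-\alpha)}.$$

*Moreover $h^*:=h(P^*)=(\alpha+\beta)/2$ and $t^*:=t(P^*)=(\beta-\alpha)/2$, and $(h^*,t^*)$ minimizes $\Psi$.*

PROOF. After one step the sequence stays in a compact set of positive distributions, on which $T$ and $\Phi$ are continuous. Since $\Phi(T^kP)$ increases to a finite limit, every limit point $Q$ has $\Phi(TQ)=\Phi(Q)$. By Lemma 1 it is a fixed point.

Write $h=h(Q)$, $t=t(Q)$ and $p_\nu=h-\lambda_\nu$. The equation $TQ=Q$ reads $(t^2-p_\nu^2)Q_\nu=\eta_\nu$. Thus $(h,t)\in\Omega$, and the relations $\sum Q_\nu=1$ and $\sum p_\nu Q_\nu=c$ become

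$$\sum\frac{\eta_\nu}{t^2-p_\nu^2}=1,\qquad\sum\frac{\eta_\nu p_\nu}{t^2-p_\nu^2}=c.$$

These equations say that $\nabla\Psi(h,t)=0$. With $\alpha=h-t$ and $\beta=h+t$ they are equivalent to (2). By strict convexity $\Psi$ has at most one critical point, so the pair and the limit point are unique. ∎

In § 2 the relation $P_{k+1}=TP_k$ will hold only approximately, and we need estimates that do not depend on $M$. For the rest of this section let $K\ge2$ and assume

$$0<\lambda_\nu\le1,\qquad0\le c\le K,\qquad K^{-3}\le|\eta|\le K.\tag{3}$$

**In §§ 1 and 2, $C$ denotes a positive number bounded by an absolute power of $K$.** Its value may change from place to place. The symbol $O(X)$ denotes a quantity bounded by $CX$. Distances between distributions are measured in $\ell^1$.

Under (3) we have $0<h(P)\le C$ and $C^{-1}\le t(P)^2\le1+K+K^2$. The maps $h,t,Y,T$ are $C$-Lipschitz. The image of $T$ lies in

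$$\mathcal Q=\{Q:\ Q_\nu\ge\eta_\nu/(1+K+K^2)\text{ for all }\nu\}.$$

On $\mathcal Q$ the function $\Phi$ is also $C$-Lipschitz, so its oscillation there is at most $C$.

By Lemma 2, for $(h,t)\in\Omega$ with $t\le C$,

$$|h-h^*|+|t-t^*|\le C\{\Psi(h,t)-\min\Psi\}^{1/2}.\tag{4}$$

LEMMA 3. *If each point is moved within $(0,1]$ by at most $\delta\le1$, then $(h^*,t^*)$ moves by at most $C\sqrt\delta$.*

PROOF. Use hats for the new data. Replacing $t$ by $t+\delta$ compensates for the change in each factor $t\pm(h-\lambda_\nu)$. Hence $\hat\Psi(h,t+\delta)\le\Psi(h,t)+C\delta$ for $t\le C$, and the same holds with the roles exchanged. So

$$\Psi(\hat h^*,\hat t^*+\delta)\le\min\hat\Psi+C\delta\le\min\Psi+C\delta,$$

and (4) applies. ∎

LEMMA 4. *Let $Q\in\mathcal Q$, $h=h(Q)$, $t=t(Q)$ and $D=\Phi(TQ)-\Phi(Q)$.*

i) *We have $|h(TQ)-h|+|t(TQ)-t|\le C\sqrt D$.*

ii) *If $0<\tau\le1$ and $\max_\nu|h-\lambda_\nu|\le t+\tau$, then*

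$$\Psi(h,t+2\tau)\le\min\Psi+C(\tau+\tau^{-2}\sqrt D).$$

PROOF. Use the notation of Lemma 1 with $Q$ in place of $P$. We have $D\le C$, and for $w>0$

$$(\sqrt w-1)^2\le w-1-\log w,\qquad|w-1|\le(\sqrt w-1)^2+2|\sqrt w-1|.$$

Lemma 1 and Schwarz's inequality therefore give

$$\sum\eta|w-1|\le C\sqrt D,\qquad\sum\eta|\log w|\le C\sqrt D.\tag{5}$$

i) For each $\nu$ we have $h'-h=(p'-pw)+p(w-1)$. Multiply by $\eta_\nu$ and add. Since $\eta_\nu\le CQ'_\nu$, Lemma 1 and (5) give $|h'-h|\le C\sqrt D$. Also $Y'-Y=D+\sum\eta\log w=O(\sqrt D)$. The estimate for $t$ now follows from (1).

ii) Put $z=(t+2\tau)^2$ and $x_\nu=(z-p_\nu^2)Q_\nu/\eta_\nu$. Then $z-p_\nu^2\ge\tau/C$ and $x_\nu\ge\tau/C$. By Lemma 2 and (1),

$$\Psi(h,t+2\tau)-\min\Psi\le\Psi(h,t+2\tau)-\Phi(Q)=z-t^2-\sum\eta_\nu\log x_\nu.$$

Here $z-t^2\le C\tau$, and only indices with $x_\nu<1$ need attention. For such an index $Q_\nu\le C\eta_\nu/\tau$, and hence $Q'_\nu\le C\eta_\nu/\tau$. Moreover

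$$\eta_\nu x_\nu\ge(t^2-p_\nu^2)Q_\nu=\eta_\nu+t^2Q'_\nu(w_\nu-1).$$

Thus $-\log x_\nu\le(1-x_\nu)/x_\nu\le C\tau^{-2}|w_\nu-1|$, and (5) finishes the proof. ∎

THEOREM 2. *Assume* (3). *Let $P_0,P_1,\dots$ be distributions with $\|P_{k+1}-TP_k\|\le e_k$, and put $h_k=h(P_k)$, $t_k=t(P_k)$. There are numbers $\Delta_k\ge e_k$ with the following properties.*

i) *With $R_N=\sum_{k<N}e_k$, we have $\sum_{k<N}\Delta_k\le C\{R_N+\sqrt{N(1+R_N)}\}$.*

ii) *We have $|h_{k+1}-h_k|+|t_{k+1}-t_k|\le C\Delta_k$.*

iii) *If $0<\tau<1$, $\Delta_k\le\tau^3$ and*

$$|h_k-\lambda_\nu|\le(1+\tau)t_k\qquad(\nu=1,M),\tag{6}$$

*then $|h_k-h^*|+|t_k-t^*|\le C\sqrt\tau$.*

PROOF. Put $\Delta_0=1+e_0$. For $k\ge1$ put

$$Q_k=TP_{k-1},\qquad D_k=\Phi(TQ_k)-\Phi(Q_k),\qquad\Delta_k=\sqrt{D_k}+e_{k-1}+e_k.$$

Then $\|P_k-Q_k\|\le e_{k-1}$ and $\|Q_{k+1}-TQ_k\|\le Ce_{k-1}$. It follows that

$$D_k\le\Phi(Q_{k+1})-\Phi(Q_k)+Ce_{k-1}.$$

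Summation gives $\sum_{1\le k<N}D_k\le C(1+R_N)$, and Schwarz's inequality gives i). The same two distance estimates and Lemma 4 i) give ii).

In iii) we must have $k\ge1$. Condition (6) extends to the intermediate points, so $\max_\nu|h(Q_k)-\lambda_\nu|\le t(Q_k)+\tau'$ with $\tau'=C\tau\ge\tau$. If $\tau'>1$, the conclusion is trivial. Otherwise apply Lemma 4 ii) to $Q_k$ and $\tau'$, and then use (4). ∎

*Note.* Condition (6) calls for a separate argument in applications. An extreme point may have a weight $\eta_\nu$ much smaller than $e_k$ and still determine $\alpha$ or $\beta$.

## § 2. Application to the optimum gradient method with an inexact gradient.

Let $f$ be a $C^2$ function on $\mathbb R^n$ whose Hessian lies between two positive multiples of $I$. Let $x^*$ be its minimum point and $A=\nabla^2f(x^*)$. We use orthonormal coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_1\le\dots\le\lambda_n$.

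Starting from $x_0\ne x^*$, put $g_k=\nabla f(x_k)$ and $u_k=g_k/|g_k|$. The method is

$$d_k=(1+\omega_k)u_k+\zeta_k,\qquad x_{k+1}=x_k-\gamma_k|g_k|\,d_k,$$

where $\gamma_k$ minimizes $f$ on the line.

Let $\mathcal F_k$ be the history before step $k$. The error $\zeta_k$ is independent of $\mathcal F_k$ and has the law $N(0,S)$. The scalar $\omega_k$ may depend on $\zeta_k$. It is included for the sake of later examples, and the basic case is $\omega_k=0$, $S=\sigma^2I/n$. We assume that, for some $K\ge2$,

$$\frac{\lambda_n}{\lambda_1}\le K,\qquad\frac{I}{Kn}\le S\le\frac{KI}{n},\qquad E(\omega_k^2\mid\mathcal F_k)\le\frac Kn,\qquad n\ge100K.\tag{7}$$

Let $s_i=S_{ii}$. Apply Theorem 1 to the points $\lambda_i$ with $\eta_i=s_i\lambda_i^2$ and $c=\sum s_i\lambda_i$. Equations (2) become

$$\frac{\beta-\alpha}2=F_+(\beta)=F_-(\alpha),\qquad F_+(\beta)=\sum\frac{s_i\beta\lambda_i}{\beta-\lambda_i},\qquad F_-(\alpha)=\sum\frac{s_i\alpha\lambda_i}{\lambda_i-\alpha}.\tag{8}$$

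In particular $\alpha>0$. Define

$$\gamma^*=\frac2{\alpha+\beta},\qquad\rho=\frac{\beta-\alpha}{\beta+\alpha},\qquad L_k=\lambda_n|\gamma_k-\gamma^*|+\Big|\log\frac{|g_{k+1}|}{\rho|g_k|}\Big|.$$

THEOREM 3. *Assume* (7).

i) *Suppose $\|\nabla^2f-A\|\le\lambda_n/(Kn)$ on $\{f\le f(x_0)\}$, as is always true when $f$ is quadratic. Then for every integer $N\ge n^{1/3}$,*

$$\frac1N\sum_{k<N}EL_k\le Cn^{-1/108}.$$

ii) *For every $f$ as above and every $x_0\ne x^*$, almost surely*

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}L_k\le Cn^{-1/108}.$$

*Consequently every limit point of $k^{-1}\log|x_k-x^*|$ lies within $Cn^{-1/108}$ of $\log\rho$.*

PROOF. Scale $f$ so that $\lambda_n=1$. Then (3) holds, $\gamma^*=1/h^*$ and $\rho=t^*/h^*$. Steps (a)–(d) prove i).

(a) *A bound for one step.* We drop the index $k$ where possible. Let $H$ be the mean of the Hessian along the step, so that $\|H-A\|\le1/(Kn)$. Exact line search gives

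$$\frac{g_{k+1}}{|g_k|}=u-\gamma Hd,\qquad\gamma=\frac{(d,u)}{(d,Hd)}.\tag{9}$$

Let $Z$ be the projection of $\zeta$ on an $\mathcal F_k$-measurable subspace of dimension $n-2$ orthogonal to $u$ and to $x_k-x^*$. Comparison with a chi-square variable gives $E(|Z|^{-2}\mid\mathcal F_k)\le Kn/(n-4)$.

By (9), $|\gamma|\le C/|d|\le C/|Z|$ and $|g_{k+1}|\le C|g_k|$. The sine of the angle between $d$ and $x_k-x^*$ is at least $|Z|/|d|$, so

$$|x_{k+1}-x^*|\ge|x_k-x^*|\,|Z|/|d|.\tag{10}$$

Together these give $L_k\le C(1+|Z|^{-1}+|d|)$, and therefore

$$E(L_k^2\mid\mathcal F_k)\le C.\tag{11}$$

Put $\delta=n^{-1/3}$ and $\tau=n^{-1/54}$, so that $\delta=\tau^{18}$. We must show that the mean of $EL_k$ is $O(\sqrt\tau)$. In view of (11), we may assume that $\tau$ is smaller than any prescribed $1/C$.

(b) *Reduction to § 1.* Round each eigenvalue by at most $\delta$, keeping $\lambda_1$ and $\lambda_n$ fixed, so that at most $2/\delta$ distinct values $\hat\lambda_\nu\in[\lambda_1,1]$ occur. Let $\hat A=\sum\hat\lambda_\nu\Pi_\nu$ be the spectral decomposition of the rounded matrix. Let $\hat\eta_\nu=E|\Pi_\nu A\zeta|^2$, which is the sum of the $\eta_i$ in the $\nu$-th group.

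From now on $T$ refers to the data $\hat\lambda,\hat\eta,c$, and we put $(P_k)_\nu=|\Pi_\nu u_k|^2$. Collect the fluctuations in

$$\begin{aligned}X_k={}&\delta+|\omega|+|(\zeta,u)|+|(\zeta,Au)|+|(\zeta,A\zeta)-c|+\big||\zeta|^2-\operatorname{tr}S\big|\\&+\sum_\nu\Big\{|(\Pi_\nu u,A\zeta)|+\big||\Pi_\nu A\zeta|^2-\hat\eta_\nu\big|\Big\}.\end{aligned}$$

The random terms in the first line have conditional mean $O(n^{-1/2})$. The two centered variables in the $\nu$-th summand have conditional variances at most $K(P_k)_\nu/n$ and $2K\hat\eta_\nu/n$. By Schwarz's inequality the second line has conditional mean $O((n\delta)^{-1/2})=O(\delta)$. Thus

$$E(X_k\mid\mathcal F_k)\le C\delta.\tag{12}$$

Suppose $X_k\le1/C_0$, where $C_0$ is a sufficiently large constant of type $C$. Then $|d|\le C$, $(d,u)=1+O(X_k)$ and $(d,Hd)=h_k+O(X_k)$. Since $h_k\ge1/K$, formula (9) gives

$$h_k\gamma_k=1+O(X_k),\qquad v_k:=h_k\frac{g_{k+1}}{|g_k|}=(h_k-\hat A)u-A\zeta+O(X_k).\tag{13}$$

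The last error is measured in the Euclidean norm. The squared length of the $\nu$-th projection of $(h_k-\hat A)u-A\zeta$ is

$$t_k^2(TP_k)_\nu-2(h_k-\hat\lambda_\nu)(\Pi_\nu u,A\zeta)+\big(|\Pi_\nu A\zeta|^2-\hat\eta_\nu\big).$$

For any vectors $v,v'$ we also have $\sum_\nu\big||\Pi_\nu v|^2-|\Pi_\nu v'|^2\big|\le|v-v'|\,|v+v'|$. It follows that

$$|v_k|=t_k+O(X_k),\qquad\|P_{k+1}-TP_k\|\le C_1X_k.\tag{14}$$

Take $C_1\ge2C_0$. Then the last inequality holds for all values of $X_k$, and we may use Theorem 2 with $e_k=C_1X_k$. By (12) and Jensen's inequality, for $N\ge1/\delta$,

$$\sum_{k<2N}E\Delta_k\le CN\sqrt\delta=CN\tau^9.$$

Let $W=\lceil\tau^{-2}\rceil\le N$, and let $G_k$ be the event $\Delta_k+\dots+\Delta_{k+W-1}\le\tau^6$. Markov's inequality gives

$$\frac1N\sum_{k<N}\Pr(G_k^c)\le CW\tau^{3}\le C\tau.\tag{15}$$

(c) *The extreme eigenvalues.* We show that (6) rarely fails on $G_k$. If it fails, an extreme component is amplified for $W$ consecutive steps. That component can remain bounded only through an improbable cancellation.

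Fix $k$ and $i\in\{1,n\}$. Put

$$a=(h_k-\lambda_i)/t_k,\qquad b=\lambda_i/t_k,\qquad U=\{|a|>1+\tau\}.$$

These are $\mathcal F_k$-measurable. Let $y_j$ and $z_j$ be the $i$-th coordinates of $u_j$ and $\zeta_j$. By (9),

$$y_{j+1}=a_jy_j-b_jz_j+r_j,\qquad a_j=\frac{h_j\{1-\gamma_j(1+\omega_j)\lambda_i\}}{|v_j|},\qquad b_j=\frac{h_j\gamma_j\lambda_i}{|v_j|},$$

where $r_j$ is the contribution of $H_j-A$. On $G_k$, relations (13), (14) and Theorem 2 ii) give

$$|a_j-a|+|b_j-b|\le C\tau^6,\qquad|r_j|\le C/n\qquad(k\le j<k+W).$$

On $G_k\cap U$ we thus have $a_k\cdots a_{k+l}=a^{l+1}(1+O(\tau^4))$ for $l<W$. Solving the recurrence,

$$\frac{y_{k+W}}{a_k\cdots a_{k+W-1}}=y_k-\sum_{l<W}\frac{b_{k+l}z_{k+l}-r_{k+l}}{a_k\cdots a_{k+l}}.$$

Put $\Gamma=y_k-b\sum_{l<W}a^{-l-1}z_{k+l}$. Since $|y_{k+W}|\le1$, on $G_k\cap U$ we obtain

$$|\Gamma|\le2(1+\tau)^{-W}+CW/n+C\tau^4\sum_{l<W}|z_{k+l}|.$$

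The first two terms are $O(\tau^{28})=O(\tau n^{-1/2})$. By Markov's inequality the last sum is at most $\tau^{-3}n^{-1/2}$, except with probability $C\tau$. Apart from this exception, $G_k\cap U$ implies $|\Gamma|\le C\tau n^{-1/2}$.

On the other hand, on $U$ the conditional law of $\Gamma$ given $\mathcal F_k$ is normal, with standard deviation at least $|b/a|\sqrt{s_i}\ge n^{-1/2}/C$. So the last inequality has conditional probability at most $C\tau$. We conclude that

$$\Pr(G_k\cap U)\le C\tau.\tag{16}$$

(d) *Proof of* i). Let $\mathcal E_k$ be the event that $G_k$ or (6) fails. By (15) and (16), the average of $\Pr(\mathcal E_k)$ over $k<N$ is $O(\tau)$.

Outside $\mathcal E_k$, Theorem 2 iii) places $(h_k,t_k)$ within $C\sqrt\tau$ of the minimum point for the rounded data. By Lemma 3 the same is true for the original data. Then (13) and (14) give $L_k\le C\sqrt\tau$.

By (11) and Schwarz's inequality, the events $\mathcal E_k$ also contribute at most $C\sqrt\tau$ to the average. This proves i).

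(e) *Proof of* ii). Inequality (10) holds for every start, so almost surely no iterate equals $x^*$. By (7), with conditional probability at least $1/2$ we have

$$|\omega_k|\le1/4,\qquad|(\zeta_k,u_k)|\le1/4,\qquad|\zeta_k|^2\le10K.$$

The cosine of the angle between $d_k$ and $g_k$ is then at least $1/C$, and the step reduces $f-f(x^*)$ by a fixed factor less than one. This happens infinitely often, and no step increases $f$. Hence $x_k\to x^*$ almost surely.

The hypothesis of i) therefore holds from some finite stopping time onward. Divide the later steps into blocks of length $\lceil n^{1/3}\rceil$, and apply i) conditionally at the start of each block. By (11) the block sums of the nonnegative $L_k$ have bounded conditional second moments. The strong law for martingale differences now gives the stated bound. The last assertion follows because $|g_k|/|x_k-x^*|$ stays between positive constants. ∎

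*Note.* The error is also small relative to $1-\rho$. With $\lambda_n=1$, either $\alpha\ge\lambda_1/2$, or (8) gives $t^*\le2K\alpha$. In both cases $1-\rho\ge1/C$. Thus Theorem 3 determines the asymptotic number of steps per digit up to a factor $1+o(1)$, provided $K\le n^{\epsilon}$ for a small absolute $\epsilon>0$.

**The critical size of the error.**

Take $S=\sigma^2I/n$ with $\sigma>0$ fixed. Consider a sequence of problems with $n\to\infty$, $\lambda_1\to a$ and $\lambda_n\to b$, where $0<a<b$. Suppose the empirical distribution of the eigenvalues converges weakly to $\mu$. The points $a$ and $b$ need not belong to the support of $\mu$. Put

$$J_+(\beta)=\int\frac{\beta\lambda\,d\mu}{\beta-\lambda},\qquad J_-(\alpha)=\int\frac{\alpha\lambda\,d\mu}{\lambda-\alpha},\qquad\sigma_c^2=\frac{b-a}{2\max\{J_+(b),J_-(a)\}},$$

with $\sigma_c=0$ if one of the integrals is infinite.

THEOREM 4. *Let $\rho_n$ be the factor in Theorem 3 for this sequence. If $\sigma\le\sigma_c$, then $\rho_n\to(b-a)/(b+a)$ and $\gamma_n^*\to2/(a+b)$. If $\sigma>\sigma_c$, then $\liminf\rho_n>(b-a)/(b+a)$.*

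PROOF. The pairs $(\alpha_n,\beta_n)$ are bounded. Let $(\alpha,\beta)$ be a limit point, so that $0\le\alpha\le a$ and $\beta\ge b$. The function $J_+$ is strictly decreasing and $J_-$ is strictly increasing.

If $\beta>b$, we may pass to the limit in (8), and

$$(b-a)/2\le(\beta-\alpha)/2=\sigma^2J_+(\beta)<\sigma^2J_+(b).$$

So $\sigma>\sigma_c$. The case $\alpha<a$ is treated in the same way with $J_-$.

Conversely, suppose $(\alpha,\beta)=(a,b)$. Equation (8) and the monotonicity of $F_+$ give $(b-a)/2\ge\sigma^2J_+(\beta')$ for every $\beta'>b$. Let $\beta'$ decrease to $b$, and argue likewise at $a$. We obtain $\sigma\le\sigma_c$.

The theorem follows, since $(\beta-\alpha)/(\beta+\alpha)$ exceeds $(b-a)/(b+a)$ unless $(\alpha,\beta)=(a,b)$. ∎

Below the threshold the method thus has, in the limit, the step length and the rate of the best constant-step iteration with *exact* gradients. The threshold can be arbitrarily large. If $\mu$ is carried by $[2a,b/2]$, then $\sigma_c^2\ge(b-a)/(4\int\lambda\,d\mu)$.

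**Comparison with constant step lengths.**

THEOREM 5. *Let $f$ be quadratic, $S$ positive definite and $\omega_k=0$. Use a constant step $\gamma$ in place of $\gamma_k$, and put $r=\lim(E|g_k|^2)^{1/(2k)}$. Then $1-r<2(1-\rho)$, where $\rho$ is defined by* (8).

PROOF. The second moments $m_i$ of the coordinates of $g_k$ evolve by

$$m_i\mapsto(1-\gamma\lambda_i)^2m_i+\gamma^2\eta_i\sum_jm_j.$$

We may assume $r<1$, so that $\gamma\neq0$. Then $r^2$ is the Perron root of a positive matrix. Its eigenvector equation gives

$$r>\max_i|1-\gamma\lambda_i|,\qquad\sum\frac{\gamma^2\eta_i}{r^2-(1-\gamma\lambda_i)^2}=1.$$

Put $\alpha'=(1-r)/\gamma$ and $\beta'=(1+r)/\gamma$. Then $0<\alpha'<\lambda_1$ and $\beta'>\lambda_n$, and the last equation becomes $\beta'-\alpha'=F_+(\beta')+F_-(\alpha')$. We claim that

$$\frac{\beta'-\alpha'}{\alpha'}\ge\frac{\beta-\alpha}{2\alpha}.$$

If $\alpha'\ge\alpha$, this follows from (8) because $F_-(\alpha)/\alpha$ is increasing. If $\alpha'<\alpha$ and $\beta'\le\beta$, it follows because $F_+$ is decreasing. The remaining case is immediate. Hence

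$$1-r=\frac{2\alpha'}{\alpha'+\beta'}\le\frac{4\alpha}{\beta+3\alpha}<2(1-\rho).\qquad∎$$

**Directional derivatives and mini-batches.**

Suppose we search along $\sum_{j\le B}(z_j,g_k)z_j$, where the $z_j$ are fresh independent standard normal vectors. Split each $z_j$ into its components along and orthogonal to $u_k$. The direction is then proportional to $\chi u_k+z^\perp$, where $\chi^2$ is chi-square with $B$ degrees of freedom and $z^\perp$ is an independent standard normal vector orthogonal to $u_k$.

Take a further independent $N(0,1)$ variable $z_0$, and put

$$\zeta_k=(z^\perp+z_0u_k)/\sqrt B,\qquad1+\omega_k=(\chi-z_0)/\sqrt B.$$

This is our model, with $S=I/B$ and $E\omega_k^2\le3/B$. Theorems 3 and 4 therefore apply with $\sigma^2=n/B$.

Next consider consistent linear equations with independent rows $a_j=A^{1/2}z_j$. Write $e=x-x^*$, and let $\ell=\frac12\sum_{j\le B}(a_j,e)^2$ be the loss on a fresh batch. The Polyak, or extrapolated block Kaczmarz, step [7], [9]

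$$x\mapsto x-\frac{2\ell}{|\nabla\ell|^2}\nabla\ell$$

minimizes $|e|$ along $\nabla\ell$. Substitute $e=A^{1/2}y$. Then $y$ performs an exact line search for $\frac12(y,Ay)$ along $\sum(z_j,Ay)z_j$, which is the preceding method. So its rate, to the accuracy of Theorem 3, is given by (8) with $s_i=1/B$. In the setting of Theorem 4 with $\sigma_c>0$, increasing $B/n$ beyond $\sigma_c^{-2}$ does not change the limiting rate.

**Numerical example.**

Let $\mu$ be the Marchenko–Pastur law with endpoints $a=(1-q)^2$ and $b=(1+q)^2$, where $0<q<1$. Then $\lambda\,d\mu$ is the semicircle law on $[a,b]$. Its Stieltjes transform gives $J_-(a)=a/q$ and

$$J_+(\beta)=\beta w/q\qquad\text{for }\beta=1+q^2+q(w+w^{-1}),\quad0<w\le1.$$

It follows that $\sigma_c=(1-\sqrt{a/b})/\sqrt2$.

For $q\ge1/2$ the limiting $\alpha$ always equals $a$. Otherwise $(\beta-\alpha)/2<\sigma^2a/q<\sigma^2$, whereas (8) gives $(\beta-\alpha)/2\ge\sigma^2\int\lambda\,d\mu=\sigma^2$. Above the threshold, $\beta$ is therefore determined by $\sigma^2\beta w/q=(\beta-a)/2$.

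The table evaluates these formulas for $q=0.9$, where $b/a=361$. Its entries are limiting values, not simulations. The last column is the effective condition number for adversarial errors from [4].

| $\sigma$ | $\beta/\alpha$ | $\rho$ | $361(1+\sigma)/(1-\sigma)$ |
|---|---|---|---|
| 0.300 | 361 | 0.99448 | 670 |
| 0.670 $(=\sigma_c)$ | 361 | 0.99448 | 1826 |
| 0.948 $(w=1/2)$ | 406 | 0.99509 | 13395 |
| 1.340 $(w=1/4)$ | 563.5 | 0.99646 | no guarantee |
| 2.120 $(w=1/10)$ | 1090 | 0.99817 | no guarantee |

## § 3. Errors in the matrix–vector product.

Let $A$ be symmetric and positive definite, with extreme eigenvalues $\lambda_1<\lambda_n$. The usual implementation of the method forms one product per step and updates the residual recursively. Suppose the product is inexact, as in [12]:

$$q_k=Ar_k+\varepsilon|r_k|z_k,\qquad r_{k+1}=r_k-\frac{(r_k,r_k)}{(r_k,q_k)}\,q_k.$$

Here the $z_k$ are independent standard normal vectors. We study the computed residual $r_k$, which in general differs from the true one.

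For a unit vector $u$, put $m(u)=(u,Au)$ and $V(u)=|Au|^2-m(u)^2$. These are the mean and the variance of Akaike's distribution. Let $u_k=\pm r_k/|r_k|$, with independent fair signs.

THEOREM 6. *Let $n\ge3$ and $\varepsilon>0$.*

i) *The Markov chain $u_k$ is reversible. Its unique stationary law on the unit sphere is*

$$\pi_\varepsilon(du)\ \propto\ \exp\{V(u)/(2\varepsilon^2)\}\,du.$$

ii) *For every $r_0\ne0$, almost surely $|r_k|^{1/k}\to\rho_\varepsilon$, where $\log\rho_\varepsilon=\int\psi_\varepsilon\,d\pi_\varepsilon$ and*

$$\psi_\varepsilon(u)=\tfrac12E\log\big\{(\sqrt{V(u)}+\varepsilon z)^2+\varepsilon^2\chi^2_{n-2}\big\}-E\log|m(u)+\varepsilon z|.$$

*Here $z$ is $N(0,1)$ and $\chi^2_{n-2}$ is an independent chi-square variable.*

iii) *As $\varepsilon\to0$, we have $\rho_\varepsilon\to(\lambda_n-\lambda_1)/(\lambda_n+\lambda_1)$.*

PROOF. Put $u=r_k/|r_k|$, and let $\Pi$ be the projection on $u^\perp$. Then

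$$\frac{r_{k+1}}{|r_k|}=-\frac{\Pi Au+\varepsilon\Pi z_k}{m(u)+\varepsilon(u,z_k)},\qquad|\Pi Au|^2=V(u).\tag{17}$$

Use polar coordinates in $u^\perp$. Up to a factor depending only on $n$ and $\varepsilon$, the density of the next direction $u'$ on the unit sphere of $u^\perp$ is

$$\int_{-\infty}^\infty|s|^{n-2}e^{-|su'-\Pi Au|^2/(2\varepsilon^2)}ds=e^{-V(u)/(2\varepsilon^2)}\int_{-\infty}^\infty|s|^{n-2}e^{\{2s(u',Au)-s^2\}/(2\varepsilon^2)}ds.$$

The last integral is symmetric in $u$ and $u'$. So is the uniform measure on orthonormal pairs. Hence the chain is reversible with respect to $\pi_\varepsilon$.

For fixed $\varepsilon$ this density has a positive lower bound. The transition kernel therefore dominates a multiple of the kernel that chooses a uniform unit vector orthogonal to the present one.

After two steps of the latter kernel from $u$, the law is invariant under rotations fixing $u$. The coordinate $s$ along $u$ has density proportional to $(1-s^2)^{(n-4)/2}$. For the uniform law on the sphere the exponent is $(n-3)/2$. Thus our two-step kernel dominates a fixed positive multiple of the uniform law.

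This is Doeblin's condition. It implies that the stationary law is unique, and that time averages of bounded measurable functions converge almost surely to their stationary means from every start [8, Chapters 16 and 17]. This proves i).

By (17), $\log(|r_{k+1}|/|r_k|)$ has conditional mean $\psi_\varepsilon(u_k)$. For fixed $\varepsilon$ its conditional second moment is bounded. The strong law for martingale differences gives ii).

For iii), put $V_0=(\lambda_n-\lambda_1)^2/4$. We have

$$V\le(\lambda_n-m)(m-\lambda_1)=V_0-\{m-(\lambda_1+\lambda_n)/2\}^2,\tag{18}$$

and the value $V_0$ is attained. Fix $0<\theta<V_0$. The set $\{V>V_0-\theta/2\}$ has positive area, so $\pi_\varepsilon(V<V_0-\theta)$ is at most a constant times $e^{-\theta/(4\varepsilon^2)}$.

For real $x$, the mean $E\log|x+\varepsilon z|$ lies between $\log\varepsilon+E\log|z|$ and $\frac12\log(x^2+\varepsilon^2)$. Together with Jensen's inequality, this bounds $|\psi_\varepsilon|$ by a constant times $1+|\log\varepsilon|$ for $\varepsilon\le1$. The set $\{V<V_0-\theta\}$ therefore contributes nothing to $\log\rho_\varepsilon$ in the limit.

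On its complement, $\psi_\varepsilon\to\log(\sqrt V/m)$ uniformly. Let $\theta\to0$ and use (18). ∎

*Note.* As $\varepsilon\to0$, the law $\pi_\varepsilon$ concentrates on those $u$ whose distribution has mass $1/2$ at each extreme eigenvalue. Of all the limiting pairs found in [1], these errors thus select the slowest. The condition $n\ge3$ is necessary, because for $n=2$ orthogonality determines the next direction and the start is never forgotten.

## REFERENCES

[1] Akaike, H. "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, 11, 1–16 (1959).

[2] Colbrook, M. J., Stepaniants, G. and Townsend, A. "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics," arXiv:2609.04659 (2026).

[3] Collins-Woodfin, E., Seroussi, I., García Malaxechebarría, B., Mackenzie, A. W., Paquette, E. and Paquette, C. "The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms," arXiv:2405.19585 (2024).

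[4] de Klerk, E., Glineur, F. and Taylor, A. B. "On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions," *Optim. Lett.*, 11, 1185–1199 (2017).

[5] Kingman, J. F. C. "A simple model for the balance between selection and mutation," *J. Appl. Probab.*, 15, 1–12 (1978).

[6] Lavie, I., Lauditi, C. and Pehlevan, C. "A solvable model of adaptive learning rate rescaling: acceleration, stability & scaling," arXiv:2610.06701 (2026).

[7] Loizou, N., Vaswani, S., Laradji, I. and Lacoste-Julien, S. "Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence," *Proc. AISTATS* (2021).

[8] Meyn, S. P. and Tweedie, R. L. *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press (2009).

[9] Necoara, I. "Faster randomized block Kaczmarz algorithms," *SIAM J. Matrix Anal. Appl.*, 40, 1425–1452 (2019).

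[10] Paquette, C., Lee, K., Pedregosa, F. and Paquette, E. "SGD in the large: average-case analysis, asymptotics, and stepsize criticality," arXiv:2102.04396 (2021).

[11] Pronzato, L., Wynn, H. P. and Zhigljavsky, A. A. "Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces," *Math. Program.*, 107, 409–438 (2006).

[12] Simoncini, V. and Szyld, D. B. "Theory of inexact Krylov subspace methods and applications to scientific computing," *SIAM J. Sci. Comput.*, 25, 454–477 (2003).

[13] Stich, S. U., Müller, C. L. and Gärtner, B. "Optimization of convex functions with random pursuit," *SIAM J. Optim.*, 23, 1284–1309 (2013).

[14] Yu, T. "The average and essential best rate of convergence of the exact line search gradient descent method," arXiv:2305.09140 (2023, revised 2025).

[15] Yu, Y. "Monotonic convergence of a general algorithm for computing optimal designs," *Ann. Statist.*, 38, 1593–1606 (2010).
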